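\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\erfc}{\operatorname{erfc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}

\title{MMSE Functions of Distinct Constellations\\Are Differentially Independent}
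\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mmse_X(s)$ be the minimum mean-square error of a real input $X$ observed
in Gaussian noise at signal-to-noise ratio $s$. We ask which algebraic
differential equations hold among such functions. For finite constellations
there are none. The MMSE functions of nonconstant finitely supported inputs, no
two of which agree up to translation and reflection, are algebraically
independent together with all their derivatives. This remains true when the
coefficients are arbitrary functions meromorphic at $s=0$ and each input is
observed at its own analytically reparametrized SNR. For a single sub-Gaussian
input, we show that the least order of an algebraic differential equation for
the MMSE is an explicit count of the complex zeros of $\E e^{zX}$. The order is
finite exactly when $X$ is constant or its density is a polynomial times a
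Gaussian. The MMSE then has a closed form in error functions, and it is
elementary only for Gaussian inputs.

Each zero of $\E e^{zX}$ moves under the backward heat flow and attaches an
exponential residue to the divergent zero-SNR expansion. We show that a nonlinear
relation among MMSE functions forces one linear differential relation on all of
these residues. For constellations, that relation is excluded by almost
periodicity and by the irreducibility of the Hermite polynomials.
\end{abstract}

\tableofcontents

\section{Introduction}

Let a real random variable $X$ be observed through the channel
\begin{equation}
 Y_s=\sqrt s\,X+Z,\qquad Z\sim N(0,1)\text{ independent of }X,
\end{equation}
and put
\begin{equation}
 \mmse_X(s)=\E\bigl[(X-\E[X\mid Y_s])^2\bigr],\qquad I_X(s)=I(X;Y_s).
\end{equation}
The two functions are linked by $I_X'=\frac12\mmse_X$ \cite{GSV}, and their
regularity and derivatives are studied in \cite{GWSV,Ledoux,MPS}. A Gaussian
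input of variance $\sigma^2$ has MMSE $\sigma^2/(1+\sigma^2s)$. For the finite
alphabets used in practice one works instead with integrals, series and
approximations. The binary mutual information, for example, serves as a special
function in its own right \cite{tenBrink}.

Two kinds of rigidity are known. The first concerns one input. Zhang
\cite{Zhang} proved that if
\begin{equation}
 \E e^{\beta X^2}<\infty\quad\text{for some }\beta>0,
 \label{eq:subg}
\end{equation}
then $\mmse_X$ is analytic at zero only for Gaussian $X$, constants included. In
particular, no other such input has a rational MMSE. The obstructions are Borel
singularities at the points $z^2/2$, where $z$ is a complex zero of the
moment-generating function $M(z)=\E e^{zX}$.

The second kind concerns two inputs. Call two laws \emph{congruent} if a map
$x\mapsto\pm x+c$ carries one to the other. The MMSE conjecture of \cite{GWSV}
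asserts that $\mmse_X=\mmse_{\widetilde X}$ only for congruent laws. Lara Benitez
\cite{LB} disproved it with heavy-tailed inputs, and proved it when one law has
finite support and the other has compact support. The case of two finite
supports had been settled by Koide and by Badalov, whose work we know through
the account in \cite[Section~1.5]{LB}.

These theorems exclude particular identities. They leave open whether the MMSE of
a four-point alphabet is an algebraic expression in rescaled binary MMSE
functions and their derivatives, or whether a non-Gaussian MMSE can solve a
nonlinear differential equation. We therefore ask: which algebraic differential
relations hold among MMSE functions?

Let $\cK$ be the field of convergent Laurent series in $\sqrt s$ with finite
principal part. It contains every function meromorphic at $s=0$. Smooth functions
$f_1,\dots,f_k$ of small $s>0$ are \emph{differentially independent} if no nonzero
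polynomial over $\cK$ in the derivatives $f_i^{(\ell)}$, $\ell\ge0$, vanishes on an
interval $(0,\varepsilon)$. A \emph{constellation} is a nonconstant real random
variable with finite support and arbitrary probabilities. An \emph{SNR change} is
a convergent real power series $\varphi(s)=s+O(s^2)$.

\begin{theorem}[Differential independence]
\label{thm:main}
Let $X_1,\dots,X_k$ be constellations and let $\varphi_1,\dots,\varphi_k$ be SNR
changes. Suppose that $X_i$ and $X_j$ are not congruent whenever $i\ne j$ and
$\varphi_i=\varphi_j$. Then
\[
 \mmse_{X_1}(\varphi_1(s)),\ \dots,\ \mmse_{X_k}(\varphi_k(s))
\]
are differentially independent.
\end{theorem}

The hypothesis is necessary, since congruent laws have the same MMSE. Any
positive value of $\varphi_i'(0)$ can be absorbed into $X_i$, because
$\mmse_{aX}(s)=a^2\mmse_X(a^2s)$. The MMSE conjecture for finite supports
corresponds to the single polynomial $f_1-f_2$.

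For one input we obtain a complete answer in the whole class \eqref{eq:subg}. Let
$\ord(X)$ be the least $n$ for which a nonzero polynomial over $\cK$ in
$\mmse_X,\mmse_X',\dots,\mmse_X^{(n)}$ vanishes on some $(0,\varepsilon)$, with
$\ord(X)=\infty$ if there is no such $n$. Write $m(z)\ge0$ for the order of
vanishing of $M$ at $z$, and $\He_m$ for the probabilists' Hermite polynomial.

\begin{theorem}[Exact order]
\label{thm:order}
Under \eqref{eq:subg}, $\ord(X)$ equals
\begin{equation}
 \nu(X):=\sum_{\Im z>0}\#\bigl\{r\in\R:\ \He_{m(z)}(r)\,\He_{m(-z)}(r)=0\bigr\}.
 \label{eq:nu}
\end{equation}
\end{theorem}

If $M$ has $N\le\infty$ zeros counted with multiplicity, then
$N/2\le\nu(X)\le N$. If the zeros are simple, $\nu(X)$ is the number of distinct
points $z^2/2$ with $M(z)=0$. An MMSE that is analytic at zero has order $0$, so
the main theorem of \cite{Zhang} follows from the lowest case.

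\begin{corollary}[Closed forms]
\label{cor:closed}
Under \eqref{eq:subg}, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\ord(X)<\infty$.
\item $\mmse_X$ solves a nontrivial linear differential equation with polynomial
coefficients on $(0,\infty)$.
\item $X$ is constant, or its density is a polynomial times a Gaussian density.
\end{enumerate}
In this case $\mmse_X$ is a finite expression in algebraic functions, $\exp$ and
$\erfc$. It is elementary if and only if $X$ is Gaussian.
\end{corollary}

Here \emph{elementary} means obtained from $s$ by finitely many algebraic
operations, exponentials and logarithms, with all intermediate functions
meromorphic near some interval $(0,\varepsilon)$.

\begin{corollary}[Mutual information and parallel channels]
\label{cor:mi}
Theorem~\ref{thm:main} holds with $I_{X_i}$ in place of $\mmse_{X_i}$. In
particular, the total information $\sum_iI_{X_i}(s)$ of finitely many parallel
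channels with independent constellation inputs determines the list
$X_1,\dots,X_k$ up to order and congruence.
\end{corollary}

The argument has three parts. The first is taken from \cite{Zhang}. The MMSE is a
Gaussian integral whose poles are the zeros of $M$ moving under the backward heat
flow, and each pole has an exponentially weighted residue. The same residues are
used in the identification theorems of Koide, Badalov and Lara Benitez.

The second part linearizes the problem. We prove that the ideal of all relations
is stable under differentiation in the direction of each residue. This is an
instance of the principle behind \'Ecalle's alien derivations
\cite{Ecalle,Sauzin} and Ramis's theorem that Stokes multipliers lie in the
differential Galois group \cite{MR}. The passage from algebraic to linear
dependence is in the spirit of the Kolchin--Ostrowski theorem \cite{Kolchin}. We
give a direct proof with truncated contours, which requires no summability and
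allows zeros of any multiplicity.

The third part excludes linear relations. Different inputs can share all their MGF
zeros, so the positions of the Borel singularities do not suffice. For
constellations we move far along the imaginary axis, where residues can cancel
only if two inputs share an entire trajectory of a zero. Unless that trajectory
is a straight line, it leads to a collision of zeros at some complex SNR, and the
trajectory near the collision determines the input.

Section~\ref{sec:heat} defines the residue functions, and
Section~\ref{sec:linear} proves the linearization. Sections~\ref{sec:branches}
and~\ref{sec:recurrence} treat constellations. Section~\ref{sec:single} treats a
single sub-Gaussian input. The proofs are assembled in
Section~\ref{sec:completion}.

\paragraph{Notation.}
We write $s=\tau^2$, so that $\cK$ is the field of meromorphic germs at $\tau=0$.
For functions of $s$ or $\tau$, primes and differential operators refer to
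$\mathrm d/\mathrm ds$. If $\varphi$ is an SNR change, then
$\sqrt\varphi=\tau(1+O(\tau^2))$ is holomorphic in $\tau$, and $f\circ\varphi$
means $f$ with $\sqrt\varphi$ in place of $\tau$. The function $1/\varphi-1/s$ is
holomorphic at $s=0$. A function is \emph{flat} if it is $O(|\tau|^p)$ for every
$p$. The open upper half-plane is $\Hh$. All inputs satisfy \eqref{eq:subg}.

\section{Backward heat flow and residue functions}
\label{sec:heat}

\subsection{The zero-SNR expansion}

Following \cite{Zhang}, put
\[
 Q(s,z)=\E e^{zX-sX^2/2},\qquad F=\frac{Q_z^2}{Q},\qquad
 A(s)=\E X^2-\mmse_X(s).
\]
The function $Q$ is holomorphic for $|s|<\beta$ and $z\in\C$, and it solves
$Q_s=-\frac12Q_{zz}$. Its initial value $M$ is entire of order at most two and is
positive on $\R$. Bayes' formula gives
\begin{equation}
 A(s)=\frac1{\sqrt{2\pi s}}\int_\R e^{-z^2/(2s)}F(s,z)\dd z .
 \label{eq:A}
\end{equation}
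If $F=\sum f_{k,\ell}s^kz^\ell$ near the origin, then by
\cite[Proposition~3.2]{Zhang}
\begin{equation}
 A(s)\sim\widehat A(s)=\sum_{k,q\ge0}f_{k,2q}\,(2q-1)!!\,s^{k+q},
 \qquad s\downarrow0.
 \label{eq:Ahat}
\end{equation}
Indeed, $0\le F\le Q_{zz}$ for real arguments, so the part of \eqref{eq:A} with
$|z|>\delta$ is at most $\E[X^2;\,|sX+\sqrt sZ|>\delta]$, which is flat. The
remaining part is expanded termwise.

The function $\tau\mapsto A(\tau^2)$ is smooth on $\R$
\cite[Proposition~7 and its proof]{GWSV}, so \eqref{eq:Ahat} may be differentiated
any number of times. Hence every differential relation over $\cK$ among functions
$A_i\circ\varphi_i$ also holds among the formal series
$\widehat A_i\circ\varphi_i$.

\subsection{Zero branches}

The next lemma is known; see \cite[Section~6]{Zhang} and, for nodal sets of
caloric functions, \cite{PS}. We need it at arbitrary complex times.

\begin{lemma}[Hermite splitting]
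\label{lem:split}
Let $u\not\equiv0$ be a holomorphic solution of $u_s=-\frac12u_{zz}$ near
$(s_0,z_0)$ with $u(s_0,z_0)=0$. Then
\[
 u(s_0,z_0+w)=aw^m(1+bw+O(w^2)),\qquad a\ne0,\quad m\ge1.
\]
For small $\tau\ne0$, the zeros of $u(s_0+\tau^2,\cdot)$ near $z_0$ are simple.
They are given by holomorphic functions $\zeta_r$, one for each root $r$ of
$\He_m$, and
\[
 \zeta_r(\tau)=z_0+r\tau+b\tau^2+O(\tau^3),\qquad
 u_z(s_0+\tau^2,\zeta_r(\tau))=a\He_m'(r)\tau^{m-1}(1+O(\tau)).
\]
If $r=0$ is a root, then $\zeta_0$ is even in $\tau$.
\end{lemma}

\begin{proof}
The equation expresses all Taylor coefficients of $u$ through those of
$u(s_0,z_0+w)=\sum a_\ell w^\ell$, so the latter series is nonzero. Collecting
terms gives
\begin{equation}
 u(s_0+\tau^2,z_0+\tau x)=\sum_\ell a_\ell\tau^\ell\He_\ell(x)
 =a\tau^m\bigl[\He_m(x)+b\tau\He_{m+1}(x)+O(\tau^2)\bigr].
 \label{eq:normal}
\end{equation}
The roots of $\He_m$ are real and simple, and $\He_{m+1}(r)=-\He_m'(r)$ at each of
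them. The implicit-function theorem gives the $m$ functions $\zeta_r$, and
Rouch\'e's theorem shows that there are no other zeros near $z_0$.
Differentiating \eqref{eq:normal} in $x$ gives the formula for $u_z$. Finally,
$\zeta_0(-\tau)$ is again a zero with $r=0$, so it equals $\zeta_0(\tau)$.
\end{proof}

For $u=Q$ and $s_0=0$, we call $\zeta=\zeta_r$ a \emph{branch of $X$ at $z_0$}.
Its \emph{label} is $\lambda=(z_0,r)$, and its \emph{residue function} is
\begin{equation}
 \gamma_\zeta=\tau^{-1}Q_z(s,\zeta)\,e^{-\zeta^2/(2s)} .
\end{equation}
This is the residue of $\tau^{-1}e^{-z^2/(2s)}F(s,z)$ at $z=\zeta$.
Lemma~\ref{lem:split} gives
\begin{equation}
 \gamma_\zeta=ae^{-bz_0}\He_m'(r)e^{-r^2/2}\,\tau^{m-2}(1+O(\tau))\,e_\lambda,
 \qquad
 e_\lambda:=\exp\Bigl(-\frac{z_0^2}{2\tau^2}-\frac{rz_0}{\tau}\Bigr).
 \label{eq:leading}
\end{equation}
Thus $\gamma_\zeta\in\cK e_\lambda$, and also
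$\gamma_\zeta\circ\varphi\in\cK e_\lambda$ for every SNR change $\varphi$.

Replacing $X$ by $-X$ or by $X+c$ replaces $Q$ by $Q(s,-z)$ or by
$e^{cz-c^2s/2}Q(s,z-cs)$. The branch $\zeta$ becomes $-\zeta$ or $\zeta+cs$, and
substitution shows that
\begin{equation}
 \gamma^{-X}_{-\zeta}=-\gamma^X_\zeta,\qquad
 \gamma^{X+c}_{\zeta+cs}=\gamma^X_\zeta .
 \label{eq:symm}
\end{equation}

For $\lambda\in\Lambda:=\Hh\times\R$, let $g_\lambda=g^X_\lambda\in\cK e_\lambda$
be the sum of the residue functions of the branches of $X$ and of $-X$ with label
$\lambda$. This sum has at most two terms. By \eqref{eq:nu}, it is nonempty for
exactly $\nu(X)$ labels $\lambda\in\Lambda$.

\begin{lemma}[Independence of exponentials]
\label{lem:exp}
The functions $e_\lambda$, $\lambda\in\Lambda$, are linearly independent over
$\cK$. Hence a nonzero linear differential operator over $\cK$ of order $n$
annihilates at most $n$ of the nonzero functions $g_\lambda$.
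\end{lemma}

\begin{proof}
We have $e_\lambda'/e_\lambda\in\cK$, while $e_\lambda/e_\mu$ has an essential
singularity at $\tau=0$ when $\lambda\ne\mu$. Dividing a shortest nontrivial
relation by one of its terms and differentiating would therefore give a shorter
one. The second assertion follows because the solutions of an equation of order
$n$ span at most $n$ dimensions over $\C$.
\end{proof}

\section{Linearization of differential relations}
\label{sec:linear}

\subsection{Truncated Gaussian integrals}

Let $\tau=\rho e^{i\theta}$ with $\theta$ fixed and $\rho\downarrow0$. Fix
$\omega\ne0$ with $|\arg\omega-\theta|<\pi/4$. Call a function of $\rho$
\emph{negligible} if it is $O(\rho^{-C}|e^{-\omega^2/(2s)}|)$ for some $C$. Let
$\cG_\omega$ be the ring generated by $\cK$ and by the integrals
\begin{equation}
 \int_0^\omega e^{-z^2/(2s)}\Phi(\tau,z)\dd z,\qquad
 \Phi\text{ holomorphic near }\{0\}\times[0,\omega].
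 \label{eq:gen}
\end{equation}
This ring is closed under differentiation. By Watson's lemma each element has an
asymptotic expansion in $\C((\tau))$, and expansions respect sums and products.
They also respect derivatives, since the derivative of an element has an
expansion, which may be integrated.

\begin{lemma}[Vanishing expansions]
\label{lem:flat}
An element of $\cG_\omega$ whose expansion is zero is negligible.
\end{lemma}

This is a truncated form of the Borel--Laplace convolution theorem. The proof is
given in Appendix~\ref{app:flat}.

\subsection{Invariance of the ideal of relations}

\begin{proposition}[Linearization]
\label{prop:linear}
Let $X_1,\dots,X_k$ satisfy \eqref{eq:subg}, and let $\varphi_1,\dots,\varphi_k$
be SNR changes. Suppose that the series $\widehat A_i\circ\varphi_i$ and their
derivatives of order at most $n$ are algebraically dependent over $\cK$. Then
there are linear differential operators $L_1,\dots,L_k$ over $\cK$, of order at
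most $n$ and not all zero, such that
\begin{equation}
 \sum_{i=1}^kL_i\bigl(g_\lambda^{X_i}\circ\varphi_i\bigr)=0
 \qquad\text{for every }\lambda\in\Lambda .
 \label{eq:linear}
\end{equation}
\end{proposition}

\begin{proof}
For a $k$-tuple $f$, write $Jf=(f_i^{(\ell)})_{1\le i\le k,\,0\le\ell\le n}$. Let
$\widehat a=(\widehat A_i\circ\varphi_i)_i$, and let $\fp\ne0$ be the ideal of
polynomials $P\in\cK[y_{i\ell}]$ with $P(J\widehat a)=0$. Define
\[
 v_\lambda=e_\lambda^{-1}J\bigl(g_\lambda^{X_i}\circ\varphi_i\bigr)_i
 \in\cK^{k(n+1)},\qquad
 D_\lambda=\sum_{i,\ell}(v_\lambda)_{i\ell}\frac{\partial}{\partial y_{i\ell}}.
\]
The operators $D_\lambda$ are $\cK$-linear and commute. We shall prove that
\begin{equation}
 D_\lambda\fp\subset\fp\qquad\text{for every }\lambda\in\Lambda.
 \label{eq:invariance}
\end{equation}
This suffices. If the $v_\lambda$ spanned $\cK^{k(n+1)}$, then $\fp$ would be
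stable under every $\partial/\partial y_{i\ell}$. It would then contain a nonzero
element of $\cK$, which is impossible. So a nonzero linear form vanishes on all
$v_\lambda$, and this is \eqref{eq:linear}.

\emph{Step 1: ordering the labels.}
Fix $\theta\in(0,\pi)$ and consider the labels $\mu=(z_\mu,r_\mu)$ with
$\arg z_\mu=\theta$ and $v_\mu\ne0$. Order them lexicographically by
$(|z_\mu|,r_\mu)$. Each has finitely many predecessors. On the ray
$\tau=\rho e^{i\theta}$,
\[
 e_\mu=\exp\Bigl(-\frac{|z_\mu|^2}{2\rho^2}-\frac{r_\mu|z_\mu|}{\rho}\Bigr).
\]
So every $e_\mu$ is flat, and $e_\mu/e_\lambda$ is flat when $\mu>\lambda$. We fix
one of these labels, $\lambda$, and assume by induction that
\eqref{eq:invariance} holds for all $\mu<\lambda$.

\emph{Step 2: two contours.}
Choose $R>2|z_\lambda|$ such that no $M_i$ has a zero of modulus $R$. Choose
$\delta\in(0,\pi/6)$ such that all zeros of the functions $M_i(\pm z)$ in the
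sector $|z|\le R$, $|\arg z-\theta|\le\delta$ lie on its central ray. Put
$\omega_\pm=Re^{i(\theta\pm\delta)}$. Both endpoints define the same negligible
functions. Since $R^2\cos2\delta>|z_\lambda|^2$, a negligible function divided by
$e_\lambda$ is flat. Define
\[
 a_i^\pm=\frac1{\sqrt{2\pi\varphi_i}}\int_0^{\omega_\pm}
 e^{-z^2/(2\varphi_i)}\bigl(F_i(\varphi_i,z)+F_i(\varphi_i,-z)\bigr)\dd z .
\]
Because $1/\varphi_i-1/s$ is holomorphic, $a_i^\pm\in\cG_{\omega_\pm}$. Termwise
integration shows that both $a_i^+$ and $a_i^-$ have the expansion
$\widehat A_i\circ\varphi_i$. Lemma~\ref{lem:flat} therefore gives
\begin{equation}
 P(Ja^+)\text{ and }P(Ja^-)\text{ are negligible for every }P\in\fp.
 \label{eq:negl}
\end{equation}

Now $F_i(s,-z)$ is the function $F$ of the input $-X_i$. The integral over the arc
from $\omega_-$ to $\omega_+$ is negligible, and so are its derivatives. The
residue theorem on the sector yields
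\begin{equation}
 Ja^-=Ja^++\sum_\mu t_\mu v_\mu+\text{negligible},\qquad
 t_\mu=i\sqrt{2\pi}\,e_\mu ,
 \label{eq:jump}
\end{equation}
where $\mu$ runs over the finitely many labels of Step~1 with $|z_\mu|<R$.

\emph{Step 3: Taylor's formula.}
Let $P\in\fp$. All quantities involved are $O(\rho^{-C})$ for some $C$. Hence
\eqref{eq:negl} and \eqref{eq:jump} show that the finite sum
\[
 \sum_\alpha\frac{t^\alpha}{\alpha!}\,(D^\alpha P)(Ja^+)
\]
over multi-indices $\alpha=(\alpha_\mu)$ is negligible. Suppose $\alpha$ is
supported on labels $\mu<\lambda$, the case $\alpha=0$ included. Then
$D^\alpha P\in\fp$ by induction, and the term is negligible by \eqref{eq:negl}.
For every other $\alpha$, either $t^\alpha$ is the single factor $t_\lambda$ or
$t^\alpha/t_\lambda$ is flat. Dividing by $t_\lambda$, we find that
$(D_\lambda P)(Ja^+)$ is flat. Its expansion $(D_\lambda P)(J\widehat a)$ is
therefore zero, which proves \eqref{eq:invariance}.
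\end{proof}

\section{Zero branches of a constellation}
\label{sec:branches}

For a constellation with probabilities $p_x$, the function
$Q(s,z)=\sum_xp_xe^{xz-x^2s/2}$ is entire on $\C^2$. It has two elementary
properties. First, the term of an extreme atom dominates the sum when $|\Re z|$ is
large compared with $1+|\Re s|$. Thus
\begin{equation}
 Q(s,z)=0\quad\Longrightarrow\quad|\Re z|\le C(1+|\Re s|).
 \label{eq:strip}
\end{equation}
Second, Dirichlet's approximation theorem gives real numbers $T_n\to\infty$ with
$e^{iT_nx}\to1$ for every atom $x$. Hence
\begin{equation}
 Q(s,z\pm iT_n)\longrightarrow Q(s,z)\quad\text{locally uniformly on }\C^2 .
 \label{eq:recur}
\end{equation}
One sequence $T_n$ can be chosen for any finite family of constellations.

Call a branch \emph{straight} if $\zeta=z_0+cs$ with $c\in\R$, and \emph{curved}
otherwise.

\begin{proposition}[Straight branches]
\label{prop:straight}
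A constellation all of whose branches are straight has exactly two atoms.
\end{proposition}

\begin{proof}
The function $M$ has a zero, since otherwise Hadamard factorization would make $X$
Gaussian. Every zero is simple, because a multiple zero has a branch with
$r\ne0$. If $z_0+cs$ is a branch, then
\[
 \sum_xp_xe^{xz_0}e^{-(x-c)^2s/2}=0\qquad\text{for all }s.
\]
The terms with equal $|x-c|$ must cancel. So the support is symmetric about $c$ and
omits $c$. In particular $c$ is the same for all branches, and after a translation
$c=0$. Let $a$ be the smallest positive atom. The cancellation shows that
\[
 h(z)=\frac{p_ae^{az}+p_{-a}e^{-az}}{M(z)}
\]
is entire.

Suppose there are atoms other than $\pm a$. Then $h(z)\to0$ as $|\Re z|\to\infty$,
uniformly in $\Im z$. For large $n$ we have $|M(x\pm iT_n)|\ge M(x)/2$ for all real
$x$, so $|h|\le2$ on the lines $\Im z=\pm T_n$. By the maximum principle $h$ is
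bounded. It is therefore identically zero, which is absurd.
\end{proof}

The next proof uses Schur's theorem that $\He_{2\ell}$ for $\ell\ge2$ and
$\He_{2\ell+1}(x)/x$ for $\ell\ge1$ are irreducible over $\mathbb Q$
\cite{Schur29,Schur31}. A nonzero root of $\He_m$ thus has degree
$2\lfloor m/2\rfloor$ if $m\ge3$, and degree one if $m=2$. Consecutive Hermite
polynomials have no common root. It follows that
\begin{equation}
 \text{a nonzero number is a root of at most one }\He_m .
 \label{eq:schur}
\end{equation}
According to \cite[Section~1.5]{LB}, Koide and Badalov also follow moving zeros
and apply a uniqueness property of the heat equation. We claim no priority for the
following form of that idea.

\begin{proposition}[A curved branch determines the law]
\label{prop:curved}
Two constellations with a common curved branch have the same law.
\end{proposition}

\begin{proof}
Let $Q$ and $\widetilde Q$ vanish along the curved branch $\zeta$.

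\emph{Step 1: reaching a collision.}
We find a point $(s_*,z_*)$ such that $Q$ and $\widetilde Q$ both vanish along a
curve
\begin{equation}
 s=s_*+\tau^2,\qquad z=z_*+r\tau+O(\tau^2),\qquad r\ne0.
 \label{eq:collision}
\end{equation}
If the label of $\zeta$ has $r\ne0$, take $s_*=0$. Otherwise $\zeta$ is a power
series in $s$. Let $R>0$ be its radius of convergence. Both functions vanish at
$(s,\zeta(s))$ for $|s|<R$. If $R=\infty$, then \eqref{eq:strip} forces the
harmonic function $\Re\zeta$ to be an affine function of $\Re s$, and $\zeta$ is
straight. So $R<\infty$, and $\zeta$ has a singular point $s_*$ with $|s_*|=R$.

Choose a line $\Im z=y_0$ on which $Q(s_*,\cdot)$ has no zero. By \eqref{eq:strip}
and \eqref{eq:recur}, there is $\delta>0$ such that, for all large $n$ and all
$|s-s_*|\le\delta$, the function $Q(s,\cdot)$ has no zero on the lines
$\Im z=y_0\pm T_n$. On the convex set $\Omega=\{|s|<R,\ |s-s_*|<\delta\}$, the
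function $\zeta$ stays between two such lines. With \eqref{eq:strip}, this shows
that $\zeta$ is bounded on $\Omega$.

Let $z_*$ be a limit point of $\zeta(s)$ as $s\to s_*$ in $\Omega$. Apply
Lemma~\ref{lem:split} to $Q$ at $(s_*,z_*)$, decrease $\delta$, and fix a branch of
$\sqrt{s-s_*}$ on $\Omega$. Near some point of $\Omega$, and hence throughout
$\Omega$, the function $\zeta(s)$ equals one of the functions
$\zeta_r(\sqrt{s-s_*})$. If $r=0$, that function is holomorphic at $s_*$, contrary
to the choice of $s_*$. So $r\ne0$, and the identity theorem gives
\eqref{eq:collision}.

\emph{Step 2: uniqueness at the collision.}
Let $u\not\equiv0$ be a linear combination of $Q$ and $\widetilde Q$, and let $m$
be the order of $u(s_*,\cdot)$ at $z_*$. Since $u$ vanishes along
\eqref{eq:collision}, formula \eqref{eq:normal} gives $\He_m(r)=0$. By
\eqref{eq:schur}, $m$ does not depend on $u$. Choose $c$ so that the terms of order
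$m$ cancel in $\widetilde Q(s_*,\cdot)-cQ(s_*,\cdot)$. Then $\widetilde Q-cQ$ must
vanish identically. Evaluation at $(0,0)$ gives $c=1$, so the two MGFs agree.
\end{proof}

\section{Recurrence and noncancellation}
\label{sec:recurrence}

The operators in \eqref{eq:linear} are defined only near $s=0$, so we cannot
simply continue that relation to large $|s|$. We keep $s$ small and move $z$ by
the almost periods $\pm iT_n$.

\begin{proposition}[No linear relation]
\label{prop:nolinear}
Under the hypotheses of Theorem~\ref{thm:main}, relation \eqref{eq:linear} implies
$L_1=\dots=L_k=0$.
\end{proposition}

\begin{proof}
Suppose not, and discard the indices with $L_i=0$.

\emph{Step 1: removing the reflection.}
List the triples $(X_i,\varphi_i,L_i)$ and $(-X_i,\varphi_i,L_i)$, and denote them
by $(V_j,\varphi_j,L_j)$. Summing \eqref{eq:linear} over $r$ gives
\begin{equation}
 \sum_j\ \sum_{\zeta\text{ a branch of }V_j\text{ at }z}
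 L_j(\gamma_\zeta\circ\varphi_j)=0
 \label{eq:pointwise}
\end{equation}
for $z\in\Hh$. By \eqref{eq:symm} the same holds in the lower half-plane, and there
are no branches at real points. If $-X_i$ has the law of a translate of $X_i$,
merge its two triples into $(X_i,\varphi_i,2L_i)$. By \eqref{eq:symm} this
preserves \eqref{eq:pointwise}. Now no two $V_j$ with the same SNR change are
translates in law. We write $Q_j,F_j,M_j$ for the functions of $V_j$.

Distinct SNR changes are strictly ordered for small $s>0$. Let $\varphi_*$ be the
smallest one in the list, and call $j$ \emph{leading} if $\varphi_j=\varphi_*$. Let
$z_0$ be a zero of some leading $M_j$. Let $\cB$ be the set of all pairs
$b=(j,\zeta)$ with $\zeta$ a branch of $V_j$ at $z_0$, and let $\cB_*$ consist of
those with $j$ leading. For $b\in\cB_*$ define
\[
 u_b=\Im\frac{\zeta\circ\varphi_*-z_0}{\varphi_*}.
\]
This function is harmonic on a punctured disc about $\tau=0$. It vanishes
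identically if and only if $\zeta$ is straight.

\emph{Step 2: a relation on a fixed disc.}
Choose a closed disc $\Delta$ centered at $z_0$ that contains no other zero of any
$M_j$. Choose $\rho_0>0$ so small that no $Q_j(\varphi_j,\cdot)$ vanishes on
$\partial\Delta$ for $|\tau|\le\rho_0$. We also require, for $0<|\tau|\le\rho_0$,
that:
\begin{itemize}[itemsep=0pt]
\item the zeros of $Q_j(\varphi_j,\cdot)$ in $\Delta$ are simple and are the points
$\zeta\circ\varphi_j$ with $(j,\zeta)\in\cB$;
\item the coefficients of the $L_j$ are holomorphic;
\item $\varphi_j$, $\varphi_j'$ and the leading coefficient of $L_j$ do not vanish.
\end{itemize}

Fix $\epsilon\in\{1,-1\}$ and put $\Delta_n=\Delta+i\epsilon T_n$. By
\eqref{eq:recur}, for large $n$ no $Q_j(\varphi_j,\cdot)$ vanishes on
$\partial\Delta_n$ when $|\tau|\le\rho_0$. We claim that
\begin{equation}
 \sum_jL_j\left[\frac1{2\pi i\sqrt{\varphi_j}}\oint_{\partial\Delta_n}
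 e^{-z^2/(2\varphi_j)}F_j(\varphi_j,z)\dd z\right]=0,
 \qquad0<|\tau|<\rho_0 .
 \label{eq:fixed}
\end{equation}
For $\tau$ small, depending on $n$, this is the sum of \eqref{eq:pointwise} over
$z\in\Delta_n$. The left side is holomorphic on the whole punctured disc, so the
claim follows.

\emph{Step 3: the largest term is tied.}
Choose $\tau_*$ in this punctured disc with the following two properties. First,
$\Re(1/\varphi_*)>\Re(1/\varphi_j)$ at $\tau_*$ for every nonleading $j$. This
holds near small positive $\tau$. Second, any two of the functions $0$ and $u_b$,
$b\in\cB_*$, that are not identical take different values at $\tau_*$. This
excludes a nowhere dense set.

By \eqref{eq:recur} and Hurwitz's theorem, for $\tau$ in a fixed neighborhood of
$\tau_*$ and $n$ large, the zeros of $Q_j(\varphi_j,\cdot)$ in $\Delta_n$ are
simple. They have the form $z_{b,n}(\tau)+i\epsilon T_n$ with $b=(j,\zeta)\in\cB$,
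where $z_{b,n}$ is holomorphic and tends uniformly to $\zeta\circ\varphi_j$. The
contribution of such a zero to the bracket in \eqref{eq:fixed} is
\[
 f_{b,n}=h_{b,n}\exp\Bigl(\frac{T_n^2}{2\varphi_j}
 -\frac{i\epsilon T_nz_{b,n}}{\varphi_j}\Bigr),
\]
where $h_{b,n}$ tends uniformly to the nonvanishing function
$\gamma_\zeta\circ\varphi_j$. Cauchy's estimates and induction on $d$ give
\[
 \frac{f_{b,n}^{(d)}}{f_{b,n}}
 =T_n^{2d}\Bigl[\Bigl(-\frac{\varphi_j'}{2\varphi_j^2}\Bigr)^d+o(1)\Bigr].
\]
So the highest derivative in $L_j$ dominates, and at $\tau_*$
\begin{equation}
 \log|L_jf_{b,n}|=\frac{T_n^2}2\Re\frac1{\varphi_j}
 +\epsilon T_n\Im\frac{\zeta\circ\varphi_j}{\varphi_j}+o(T_n).
 \label{eq:size}
\end{equation}
For $b\in\cB_*$, the right side is $\epsilon T_nu_b(\tau_*)+o(T_n)$ plus a quantity
independent of $b$. For $b\notin\cB_*$ it is smaller by a positive multiple of
$T_n^2$. By \eqref{eq:fixed} the terms $L_jf_{b,n}$ sum to zero, so no single one
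can dominate. We conclude that
\begin{equation}
 \text{for each sign }\epsilon,\quad
 \max_{b\in\cB_*}\epsilon u_b(\tau_*)\ \text{ is attained at least twice.}
 \label{eq:tie}
\end{equation}

\emph{Step 4: the leading inputs are binary.}
Suppose $\cB_*$ contains a curved branch. Then some $u_b(\tau_*)$ is nonzero, and we
choose $\epsilon$ so that the maximum in \eqref{eq:tie} is positive. By the choice
of $\tau_*$, two distinct elements $b_1=(j_1,\zeta_1)$ and $b_2=(j_2,\zeta_2)$ of
$\cB_*$ satisfy $u_{b_1}\equiv u_{b_2}\not\equiv0$. A real-valued holomorphic
function is constant, so $\zeta_1=\zeta_2+cs$ with $c\in\R$. Thus $\zeta_1$ is a
common curved branch of $V_{j_1}$ and $V_{j_2}+c$. By
Proposition~\ref{prop:curved} these have the same law. Step~1 then gives $j_1=j_2$,
hence $c=0$ and $b_1=b_2$, a contradiction. Since $z_0$ was arbitrary,
Proposition~\ref{prop:straight} shows that every leading $V_j$ has two atoms.

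\emph{Step 5: binary inputs.}
A law with mass $p$ at $x$ and mass $1-p$ at $x+d$, $d>0$, has the simple MGF zeros
\[
 \frac1d\Bigl(\log\frac p{1-p}+(2\ell+1)\pi i\Bigr),\qquad\ell\in\mathbb Z.
\]
Take a leading $V_j$ with the largest $d$, and let $z_0$ be its zero with $\ell=0$.
Another leading input with this zero would have the same $d$, and then the same
$p$, so it would be a translate of $V_j$. For this $z_0$ the set $\cB_*$ therefore
has one element, which contradicts \eqref{eq:tie}.
\end{proof}

\section{The residues of a single input}
\label{sec:single}

For one input, the only possible cancellation is between the two terms of a sum
$g_\lambda$, which come from zeros at $z$ and $-z$.

\subsection{Infinitely many zeros}

The following argument refines the symmetry dichotomy in
\cite[Section~7.2]{Zhang}, which yields one surviving singularity.

\begin{proposition}[Infinitely many surviving residues]
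\label{prop:infinite}
If $M$ has infinitely many zeros, then $g_\lambda\ne0$ for infinitely many
$\lambda$.
\end{proposition}

\begin{proof}
Let $U(z)=M(z)/M(-z)$. By \eqref{eq:leading}, a nonempty sum $g_{(z,r)}$ can vanish
only if $m(z)=m(-z)$ and
\begin{equation}
 U(z)\exp\bigl(-zU'(z)/U(z)\bigr)=-1 .
 \label{eq:cancel}
\end{equation}
We may therefore assume that $m(z)=m(-z)$ for all but finitely many $z$. Then $U$
has finitely many zeros and poles. It has order at most two, so $U=Se^P$ with $S$
rational and $P$ a polynomial of degree at most two.

The identity $U(z)U(-z)=1$ removes the quadratic term of $P$. Thus $U=S(z)e^{cz}$
with $S(z)S(-z)=1$, and $S(\infty)=\pm1$. Since $U>0$ on $\R$, the number
$c=\lim_{x\to\infty}U'(x)/U(x)$ is real. Hence $S>0$ on $\R$ and $S(\infty)=1$. The
left side of \eqref{eq:cancel} equals $S(z)\exp(-zS'(z)/S(z))$, which tends to $1$
as $z\to\infty$. So \eqref{eq:cancel} holds at only finitely many zeros.
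\end{proof}

\subsection{Finitely many zeros}

\begin{lemma}[Inputs with finitely many zeros]
\label{lem:finite}
The function $M$ has $N<\infty$ zeros if and only if $X$ is constant, with $N=0$,
or has a density equal to a polynomial of degree $N$ times a Gaussian density.
\end{lemma}

\begin{proof}
Hadamard factorization gives $M(z)=P(z)e^{\mu z+vz^2/2}$ with $\deg P=N$ and
$P(0)=1$. The zeros are nonreal and occur in conjugate pairs. So $N$ is even, $P>0$
on $\R$, and $\mu,v$ are real. As $M$ is bounded on $i\R$, either $v>0$, or $v=0$
and $P=1$. For $v>0$, the $\ell$th derivative of the $N(\mu,v)$ density has
transform $(-z)^\ell e^{\mu z+vz^2/2}$. This gives both implications.
\end{proof}

Translation and scaling preserve $\ord(X)$, $\nu(X)$ and the properties in
Corollary~\ref{cor:closed}. For the rest of this section we may thus assume that
$X$ has density $q(y)e^{-y^2/2}/\sqrt{2\pi}$ with $\deg q=N$. Put
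\[
 \eta=\sqrt{1+s},\qquad \Pi(\eta,x)=\eta^N\,\E\,q\bigl((x+Z)/\eta\bigr).
\]
Then $\Pi$ is a polynomial in $(\eta,x)$ of degree $N$ in $x$, with constant
leading coefficient. It is positive for $\eta>0$ and $x\in\R$. Completing the
square gives $Q(s,\eta x)=\eta^{-N-1}e^{x^2/2}\Pi(\eta,x)$, and \eqref{eq:A}
becomes
\begin{equation}
 A(s)=\frac{\eta^{-N-2}}{\sqrt{2\pi s}}\int_\R e^{-x^2/(2s)}
 \frac{(\Pi_x+x\Pi)^2}{\Pi}\dd x .
 \label{eq:Arational}
\end{equation}
In particular $A$ is real analytic on $(0,\infty)$. The branches are
$\zeta=\eta x_\zeta$, where the algebraic function $x_\zeta$ is a root of
$\Pi(\eta,\cdot)$. Their residue functions are
\begin{equation}
 \gamma_\zeta=\alpha_\zeta e^{-w_\zeta^2/2},\qquad
 \alpha_\zeta=\tau^{-1}\eta^{-N-2}\Pi_x(\eta,x_\zeta),\qquad
 w_\zeta=x_\zeta/\tau .
 \label{eq:gammafinite}
\end{equation}
For $-X$ the same formulas hold with $\Pi(\eta,-x)$ in place of $\Pi(\eta,x)$.

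\begin{proposition}[No cancellation]
\label{prop:finite}
If $M$ has finitely many zeros, then exactly $\nu(X)$ of the functions $g_\lambda$
are nonzero.
\end{proposition}

\begin{proof}
Suppose that a branch $\eta x_+$ of $X$ and a branch $\eta x_-$ of $-X$ have the
same label and opposite residue functions. By \eqref{eq:gammafinite},
\[
 \Pi_x(\eta,x_+)=e^\kappa\,\Pi_x(\eta,-x_-),\qquad
 \kappa=\frac{x_+^2-x_-^2}{2s}.
\]
Thus $\kappa$ and $e^\kappa$ are both algebraic functions of $\eta$. A nonconstant
algebraic function has a pole, at which its exponential has an essential
singularity. So $\kappa$ is constant.

Continue $x_\pm$ along a path to $\eta=0$, where $s=-1$. The polynomial $\Pi(0,x)$
is a nonzero multiple of $H(x)=\E(x+Z)^N=i^{-N}\He_N(ix)$. This polynomial is even,
with rational coefficients and simple roots. The limits $\xi_\pm$ of $x_\pm$ are
roots of $H$, and
\[
 \kappa=\frac{\xi_-^2-\xi_+^2}2,\qquad e^\kappa=-\frac{H'(\xi_+)}{H'(\xi_-)}.
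\]
Both numbers are algebraic, so $\kappa=0$ by the Hermite--Lindemann theorem. Hence
$x_+^2=x_-^2$ identically. The two functions have the same nonzero value at $s=0$,
so $x_+=x_-$. Then $\xi_+=\xi_-$ and $e^\kappa=-1$, a contradiction.
\end{proof}

For nonreal $w$, let $W(w)=\E(Z-w)^{-1}$. This function is odd, and
\begin{equation}
 \frac{\mathrm dW}{\mathrm dw}=-1-wW,\qquad
 W(w)=i\sqrt{\pi/2}\,e^{-w^2/2}\erfc\bigl(-iw/\sqrt2\bigr)\quad(w\in\Hh).
 \label{eq:W}
\end{equation}

\begin{proposition}[Closed form]
\label{prop:closed}
There is a rational function $A_0$ such that
\begin{equation}
 A(s)=A_0(\eta)+\frac{\eta^{-N-2}}{\sqrt s}\sum_{\Pi(\eta,x)=0}
 \Pi_x(\eta,x)\,W\bigl(x/\sqrt s\bigr),\qquad s>0 .
 \label{eq:closed}
\end{equation}
For each of the $\nu(X)$ labels $\lambda\in\Lambda$ that occur, choose a branch
$\zeta$ of $X$ or $-X$ with that label and put $w_\lambda=w_\zeta$. Then every
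linear differential operator $L$ over $\cK$ satisfies
\begin{equation}
 LA\equiv\sum_\lambda e^{w_\lambda^2/2}(Lg_\lambda)\,W(w_\lambda)\pmod{\cK},
 \label{eq:modK}
\end{equation}
and each coefficient $e^{w_\lambda^2/2}Lg_\lambda$ lies in $\cK$.
\end{proposition}

\begin{proof}
The rational function in \eqref{eq:Arational} has residue $\Pi_x$ at a simple root
of $\Pi$ and no pole at a multiple root. Its polynomial part has coefficients that
are polynomials in $\eta$. Partial fractions give \eqref{eq:closed}.

For small $s$, the sum in \eqref{eq:closed} with its prefactor is
$\sum\alpha_\zeta W(w_\zeta)$ over the branches of $X$. Passing from a branch
$\zeta$ of $X$ to the branch $-\zeta$ of $-X$ changes the sign of both factors. So
we may sum instead over the branches of $X$ and $-X$ with labels in $\Lambda$.

Let $\zeta$ have label $\lambda=(z_0,r)$. Both $w_\zeta$ and $w_\lambda$ equal
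$z_0/\tau+r+O(\tau)$, and integrating \eqref{eq:W} gives
\[
 W(w_\zeta)=e^{(w_\lambda^2-w_\zeta^2)/2}\,W(w_\lambda)
 -\int_{w_\lambda}^{w_\zeta}e^{(u^2-w_\zeta^2)/2}\dd u .
\]
For $u=w_\lambda+t(w_\zeta-w_\lambda)$, the exponent $u^2-w_\zeta^2$ is holomorphic
at $\tau=0$, uniformly for $t\in[0,1]$. So the exponential factor and the integral
both lie in $\cK$. With \eqref{eq:gammafinite}, this proves \eqref{eq:modK} for
$L=1$. Modulo $\cK$, the function $W(w_\lambda)$ satisfies the same first-order
equation as $e^{-w_\lambda^2/2}$. The general case follows by differentiation.
\end{proof}

\begin{example}[An input of order one]
For the density $y^2e^{-y^2/2}/\sqrt{2\pi}$ we have $M(z)=(1+z^2)e^{z^2/2}$,
$\nu(X)=1$ and $\Pi=x^2+1$. Formula \eqref{eq:Arational} gives
\[
 \mmse_X(s)=\frac1{(1+s)^2}\left(s-1+4\sqrt{\frac\pi{2s}}\;
 e^{1/(2s)}\erfc\frac1{\sqrt{2s}}\right).
\]
\end{example}

\section{Completion and consequences}
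\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A differential relation among the functions gives one among the series
$\widehat A_i\circ\varphi_i$. Proposition~\ref{prop:linear} then gives operators,
not all zero, that satisfy \eqref{eq:linear}. This contradicts
Proposition~\ref{prop:nolinear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For constant $X$ both sides are zero. Suppose $\mmse_X$ satisfies an equation of
order $n$. By Proposition~\ref{prop:linear} with $k=1$, a nonzero operator of order
at most $n$ annihilates every $g_\lambda$. By Lemma~\ref{lem:exp}, at most $n$ of
the $g_\lambda$ are nonzero. Propositions~\ref{prop:infinite}
and~\ref{prop:finite} give $\nu(X)\le n$.

Conversely, let $\nu(X)<\infty$. Every nonzero element of $\cK e_\lambda$ has its
logarithmic derivative in $\cK$. Composing first-order operators, we obtain a monic
$L$ of order $\nu(X)$ that annihilates every $g_\lambda$. By \eqref{eq:modK},
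$LA\in\cK$. This is an equation of order $\nu(X)$ for $\mmse_X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Clearly (b) implies (a). Theorem~\ref{thm:order} and Lemma~\ref{lem:finite} show
that (a) implies (c). Assume (c) with $X$ nonconstant. The closed form is
\eqref{eq:closed}. Consider the span of $1$ and the functions $W(w_\zeta)$ over the
finite extension of $\C(s)$ generated by $\tau$, $\eta$ and the $x_\zeta$. It
contains $\mmse_X$, is closed under differentiation, and has finite dimension over
$\C(s)$. This gives (b) near zero, and then on $(0,\infty)$ by analyticity.

A Gaussian MMSE is rational. Conversely, suppose that $\mmse_X$ is elementary and
$X$ is not Gaussian. An elementary function lies in a differential field of finite
transcendence degree, so $1\le\nu(X)<\infty$. Fix $\lambda$ with $g_\lambda\ne0$,
and take $L$ of order $\nu(X)-1$ annihilating the other $g_\mu$. Then
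$Lg_\lambda\ne0$ by Lemma~\ref{lem:exp}. Put $w=w_\lambda$ and $\Theta=e^{w^2/2}$.
By \eqref{eq:modK} and \eqref{eq:W}, the primitive $\Theta W(w)$ of $-w'\Theta$
lies in an elementary extension of $\cK(\Theta)$ with constant field $\C$.
Liouville's theorem \cite{Rosenlicht} states that in this situation
\[
 -w'\Theta=v'+\sum_jc_j\,u_j'/u_j,\qquad v,u_j\in\cK(\Theta),\quad c_j\in\C .
\]
The function $\Theta$ has an essential singularity at $\tau=0$, so it is
transcendental over $\cK$ and we may expand in $\cK((\Theta))$. If
$u=h_0\Theta^\ell(1+h_1\Theta+\cdots)$, the term of degree one in $u'/u$ is
$(h_1\Theta)'$. Comparing terms of degree one gives $-w'\Theta=(S\Theta)'$ for some
$S\in\cK$, that is, $\mathrm dS/\mathrm dw+wS=-1$. Since $1/w$ is a local
coordinate at $\tau=0$, the function $S$ is a convergent Laurent series in $1/w$.
But the only formal solution is $-\sum_{\ell\ge0}(2\ell-1)!!\,w^{-2\ell-1}$, which
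diverges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mi}]
We have $(I_{X_i}\circ\varphi_i)'=\frac12\varphi_i'\,\mmse_{X_i}\circ\varphi_i$.
The differential field generated over $\cK$ by the expansions of the $k$ functions
$I_{X_i}\circ\varphi_i$ therefore contains the series
$\widehat A_i\circ\varphi_i$. The proof of Theorem~\ref{thm:main} shows that these
series are differentially independent. So the field has differential transcendence
degree $k$, and its $k$ generators are differentially independent. For the last
assertion, subtract two equal sums and collect congruent inputs. Every coefficient
must vanish.
\end{proof}

Theorem~\ref{thm:main} also covers Gaussian mixtures. If
$\widetilde Z\sim N(0,1)$ is independent of $X$ and $Z$, conditioning on $X$ gives
\[
 \mmse_{X+\sigma\widetilde Z}(s)=\frac{\sigma^2}{1+\sigma^2s}
 +\frac1{(1+\sigma^2s)^2}\,\mmse_X\Bigl(\frac s{1+\sigma^2s}\Bigr).
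\]
Hence pairwise incongruent, non-Gaussian finite mixtures, each with its own common
component variance, have differentially independent MMSE functions.

Solutions of algebraic differential equations include the Bessel, hypergeometric,
elliptic and Painlev\'e functions. They are closed under arithmetic, composition,
inversion and indefinite integration \cite{Rubel}. By Corollary~\ref{cor:closed},
no finite formula of this kind represents the MMSE of a nonconstant bounded input
near zero SNR.

Finite support was used only in Sections~\ref{sec:branches}
and~\ref{sec:recurrence}. Some restriction on the inputs in
Theorem~\ref{thm:main} is needed, in view of Corollary~\ref{cor:closed} and the
counterexample in \cite{LB}. We do not know whether the theorem holds for all
nonconstant bounded inputs. By Proposition~\ref{prop:linear}, it would suffice to
exclude the linear relation \eqref{eq:linear} for them.

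\appendix

\section{Estimates for truncated Gaussian integrals}
\label{app:flat}

We prove Lemma~\ref{lem:flat}. For $f$ holomorphic on a convex neighborhood of
$[0,\omega]$, put
\[
 G[f]=\int_0^\omega e^{-z^2/(2s)}f(z)\dd z,\qquad
 c_\ell=\int_0^\infty u^\ell e^{-u^2/2}\dd u
 =2^{(\ell-1)/2}\,\Gamma\Bigl(\frac{\ell+1}2\Bigr).
\]
If $f=\sum f_\ell z^\ell$, then $G[f]\sim\sum c_\ell f_\ell\tau^{\ell+1}$, and this
expansion vanishes only when $f=0$. It is therefore enough to show that
$\cG_\omega$ is contained in the set $\mathcal S$ of functions of the form
$\tau^{-p}G[f]+\text{negligible}$.

Let $B(u,z)$ be holomorphic near $[0,\omega]^2$. Scale both variables by $\omega$
and use polar coordinates on the unit square. The part outside the quarter disc is
negligible, so
\begin{equation}
 \int_0^\omega\!\!\int_0^\omega e^{-(u^2+z^2)/(2s)}B(u,z)\dd u\dd z
 =G[f]+\text{negligible},\qquad
 f(w)=w\int_0^{\pi/2}\!B(w\cos t,w\sin t)\dd t .
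 \label{eq:polar}
\end{equation}
Here $f$ is holomorphic on a convex neighborhood of $[0,\omega]$. In particular,
$\mathcal S$ is closed under products.

Next let $\Phi=\sum\Phi_\ell(z)\tau^\ell$ be as in \eqref{eq:gen}. Then
$|\Phi_\ell|\le C^{\ell+1}$ near $[0,\omega]$. The series
$B(u,z)=\sum\Phi_\ell(z)u^\ell/c_\ell$ is entire in $u$, and the sum of the absolute
values of its terms is at most $C_1e^{C_1|u|^2}$. For small $\rho$ we may integrate
it termwise against $e^{-u^2/(2s)}$ along the whole ray through $\omega$. The result
is $\tau\Phi(\tau,z)$, and the part of the ray beyond $\omega$ is negligible. Hence
\begin{equation}
 \tau\Phi(\tau,z)=\int_0^\omega e^{-u^2/(2s)}B(u,z)\dd u+\text{negligible},
 \label{eq:coefficient}
\end{equation}
uniformly for $z\in[0,\omega]$.

Taking $\Phi$ independent of $z$ shows that $\cK\subset\mathcal S$. Inserting
\eqref{eq:coefficient} into \eqref{eq:gen} and applying \eqref{eq:polar} shows that
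every integral \eqref{eq:gen} equals $\tau^{-1}G[f]+\text{negligible}$ for some $f$.
This applies to the integrals $G[\,\cdot\,]$ themselves, so the exponent $p$ can
always be increased by one. Thus $\mathcal S$ is closed under sums, and it contains
$\cG_\omega$. \qed

\section{Summary of dependencies}

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The passage from functions to formal series uses the expansion
\eqref{eq:Ahat} from \cite{Zhang} and the smoothness result of \cite{GWSV}.
\item Proposition~\ref{prop:linear} uses Lemmas~\ref{lem:split} and~\ref{lem:flat}
and the residue theorem. It needs neither large-order asymptotics nor continuation
in the Borel plane.
\item Theorem~\ref{thm:main} adds Propositions~\ref{prop:straight},
\ref{prop:curved} and~\ref{prop:nolinear}. Their arithmetic inputs are the theorems
of Dirichlet and Schur.
\item Theorem~\ref{thm:order} adds Lemma~\ref{lem:exp} and
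Section~\ref{sec:single}, which uses Hadamard factorization and the
Hermite--Lindemann theorem. Liouville's theorem is needed only for the last
assertion of Corollary~\ref{cor:closed}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ecalle}
J.~\'Ecalle, \emph{Les fonctions r\'esurgentes}, Vol.~I, Publ. Math. d'Orsay, 1981.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, Mutual information and minimum mean-square error
in Gaussian channels, \emph{IEEE Trans. Inf. Theory} 51 (2005), 1261--1282.

\bibitem{GWSV}
D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, Estimation in Gaussian noise: properties
of the minimum mean-square error, \emph{IEEE Trans. Inf. Theory} 57 (2011),
2371--2385; arXiv:1004.3332.

\bibitem{Kolchin}
E.~R. Kolchin, Algebraic groups and algebraic dependence, \emph{Amer. J. Math.} 90
(1968), 1151--1164.

\bibitem{LB}
J.~A. Lara Benitez, A counterexample to the MMSE conjecture, arXiv:2612.27963,
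2026.

\bibitem{Ledoux}
M.~Ledoux, Heat flow derivatives and minimum mean-square error in Gaussian noise,
\emph{IEEE Trans. Inf. Theory} 62 (2016), 3401--3409.

\bibitem{MPS}
P.~Mansanarez, G.~Poly, and Y.~Swan, Derivatives of entropy and the MMSE
conjecture, arXiv:2311.04831, 2023.

\bibitem{MR}
J.~Martinet and J.-P. Ramis, Elementary acceleration and multisummability I,
\emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 54 (1991), 331--401.

\bibitem{PS}
P.~Pol\'a\v{c}ik and V.~\v{S}ver\'ak, Zeros of complex caloric functions and
singularities of complex viscous Burgers equation, arXiv:math/0612506, 2006.

\bibitem{Rosenlicht}
M.~Rosenlicht, Integration in finite terms, \emph{Amer. Math. Monthly} 79 (1972),
963--972.

\bibitem{Rubel}
L.~A. Rubel, A survey of transcendentally transcendental functions,
\emph{Amer. Math. Monthly} 96 (1989), 777--788.

\bibitem{Sauzin}
D.~Sauzin, Resurgent functions and splitting problems, arXiv:0706.0137, 2007.

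\bibitem{Schur29}
I.~Schur, Einige S\"atze \"uber Primzahlen mit Anwendungen auf
Irreduzibilit\"atsfragen II, \emph{Sitzungsber. Preuss. Akad. Wiss. Phys.-Math.
Kl.} (1929), 370--391.

\bibitem{Schur31}
I.~Schur, Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen
Polynome, \emph{J. Reine Angew. Math.} 165 (1931), 52--58.

\bibitem{tenBrink}
S.~ten Brink, Convergence behavior of iteratively decoded parallel concatenated
codes, \emph{IEEE Trans. Commun.} 49 (2001), 1727--1737.

\bibitem{Zhang}
Y.~Zhang, Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity,
arXiv:2609.15048, 2026.

\end{thebibliography}

\end{document}
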